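# From Rings to Infinite Networks: Scale-Free Abstractions of Identical Linear Subsystems under Independent Switching

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks of identical discrete-time linear switched subsystems on $\mathbb Z^d$ with finite-range coupling, connected to a linear abstraction by a fixed linear interface. Each subsystem switches among finitely many modes, arbitrarily and independently of the others. Small-gain results carry simulation functions from an infinite network to finite ones, and we ask whether one can go in the opposite direction. We prove that the worst-case rate $\rho$ of the abstraction error of the infinite network and the rate $\rho_N$ of the ring of side $N$ satisfy $\rho_N\le\rho\le\rho_N\exp(c\log N/N)$ for $N\ge\kappa$. The constants $c$ and $\kappa$ are explicit and depend only on $d$, the coupling range and the local state dimension. This uniform estimate is optimal in $N$ up to the logarithm. Consequently, one ring with a decay margin of order $\log N/N$ guarantees simulation functions with size-independent constants for all rings and for the infinite network, and $\rho$ is computable from rational data. The estimate persists, with larger constants, under every finite dwell time. It fails on $\mathbb Z^2$ when the modes are frozen in time.

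## 1. Introduction

A continuous abstraction replaces a control system by a simpler one for the purpose of design. An interface refines the abstract input to a concrete one, and a simulation function bounds the resulting output error [2, 3]. For a large network, this bound should not deteriorate as subsystems are added.

Sharifi, Swikir, Noroozi and Zamani [1] obtain such *scale-free* bounds from an infinite network in which every subsystem has its own switching signal. Under a small-gain condition from [4], they construct a simulation function for the infinite network and show that its constants survive truncation. They illustrate this on rings of $10^2$, $10^3$ and $10^4$ identical units, which behave almost identically. Their example suggests a converse question: *do finite rings determine the infinite switched network, even when no small-gain condition holds?*

The question is not settled by locality. A ring of side $N$ imitates the infinite network only for a time of order $N$. Its decay rate, however, is an asymptotic quantity, and a system of its dimension could have a transient that lasts much longer. A decay rate without a bound on the overshoot thus appears to say nothing about the relevant times.

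Without switching, the Fourier transform answers the question, since rings sample the symbol of the infinite network at roots of unity [6]; see [7] for related results on boundary conditions. Independent switching couples the spatial frequencies and removes this tool. Sufficient conditions for spatially invariant networks with asynchronous events are given in [8]. The relaxed small-gain conditions of [5] are also necessary for exponential input-to-state stability, but the transfer there is again from the infinite network to finite ones.

When the whole state is observed, the rate in question is the joint spectral radius [9] of a family of operators. For matrices, the Berger–Wang formula [10] recovers this number from periodic products. The formula extends to precompact families of compact operators, but it can fail for two bounded operators. Its general form for precompact families contains an additional essential radius [11, 12]. Our families are in general not precompact, and their members are not compact. The local approximation results of [13, 14] concern the spectra and pseudospectra of a single operator and use resolvent information.

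We answer the question affirmatively for identical linear subsystems with a fixed linear interface. If the local dimension is $n$ and the coupling range is $R$, then

$$
\rho_N\le\rho\le(2^nN^d)^{1/\lfloor N/\kappa\rfloor}\rho_N\qquad\text{for all }N\ge\kappa:=20dn^3R^2 .
$$

Neither the system matrices, nor the number of modes, nor any overshoot enters the estimate. For each fixed network, the error improves to $O(1/N)$. We deduce a necessary and sufficient ring criterion for scale-free simulation functions, a Berger–Wang formula for these networks, and the computability of $\rho$. To our knowledge, even the convergence $\rho_N\to\rho$ is new.

The criterion is similar in spirit to Knabe's finite-size criterion for spectral gaps [15], whose proof relies on self-adjointness. Our proof combines the norm construction of Rota and Strang [9], a telescoping replacement argument and the Cayley–Hamilton theorem. Identities of Cayley–Hamilton type also underlie Bochi's inequalities for sets of matrices [16].

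Section 2 describes the networks, and Section 3 relates their rates to simulation functions. Section 4 proves the main result. Section 5 extends it to dwell-time switching. Section 6 gives examples that show its limits.

## 2. Preliminaries and System Description

### 2.1. Notation

The symbol $|\cdot|$ denotes the maximum norm on $\mathbb R^n$ and on $\mathbb Z^d$. For $z=(z_i)_{i\in\mathbb Z^d}$, the $\ell^p$-norm of $(|z_i|)_i$ is $|z|_p$. Operator norms $\|\cdot\|$ are induced by $|\cdot|_\infty$, and $r(\cdot)$ is the spectral radius. We put $\mathbb B_t=\{j\in\mathbb Z^d:|j|\le t\}$. A *cube of side $t$* is a product of $d$ intervals, each consisting of $t$ consecutive integers.

Let $\mathcal P=\mathbb R[w_1^{\pm1},\dots,w_d^{\pm1}]$. Its monomials act on sequences as shifts, $(w^jz)_i=z_{i+j}$. For $f=\sum_jf_jw^j$, we set $\deg f=\max\{|j|:f_j\ne0\}$ and $\|f\|_1=\sum_j|f_j|$. The maximum of $|f|$ on the unit torus $\mathbb T^d$ is $\|f\|_\infty$. The Cauchy–Schwarz inequality and Parseval's identity give

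$$
\|f\|_1\le(2\deg f+1)^{d/2}\|f\|_\infty. \tag{1}
$$

### 2.2. Infinite networks and rings

Fix positive integers $d,n,R$ and a finite set $S$ of modes. For a configuration $s\in S^{\mathbb Z^d}$, write $s[i]=(s_{i+j})_{j\in\mathbb B_R}$.

**Definition 1.** An *infinite network* of local dimension $n$ and range $R$ is a system

$$
\Sigma:\quad z(k+1)=A_{\sigma(k)}z(k)+B_{\sigma(k)}\hat u(k),\qquad e(k)=C_{\sigma(k)}z(k), \tag{2}
$$

where $z_i(k)\in\mathbb R^n$, the switching signal $\sigma:\mathbb N_0\to S^{\mathbb Z^d}$ is arbitrary, and

$$
(A_sz)_i=\sum_{j\in\mathbb B_R}a_j(s[i])z_{i+j},\qquad (C_sz)_i=\sum_{j\in\mathbb B_R}c_j(s[i])z_{i+j}
$$

for given real matrices $a_j(\cdot)$ and $c_j(\cdot)$. The operator $B_s$ has the same form.

The *ring* $\Sigma_N$ is the restriction of (2) to states, inputs and signals that are $N$-periodic in each spatial coordinate. On $\Sigma_N$, sums over sites and $\ell^p$-norms are taken over one period.

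System (2) describes a concrete network together with its abstraction. Take the linear subsystems, abstractions and interfaces of [1, Section 5], identical at all sites. With $z_i=(x_i,\hat x_i)$, the closed loop has the form (2), where $\hat u$ is the abstract input and $e$ is the difference of the external outputs. Mode-dependent neighbors are included, since $a_j(s[i])$ may vanish for some modes. We assume neither the matching equations nor the small-gain condition of [1].

**Definition 2.** Let $H_\sigma(t)=C_{\sigma(t)}A_{\sigma(t-1)}\cdots A_{\sigma(0)}$ and $g(t)=\sup_\sigma\|H_\sigma(t)\|$. Let $g_N(t)$ be the same quantity for $\Sigma_N$. The *error rates* are

$$
\rho=\limsup_{t\to\infty}g(t)^{1/t},\qquad \rho_N=\limsup_{t\to\infty}g_N(t)^{1/t}.
$$

Clearly $\rho_N\le\rho$. Let $W$ be a product of $t$ factors of the form $A_s$, the leftmost of which may be replaced by some $C_s$. Induction on $t$ gives two properties.

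- **(P1)** The value $(Wz)_i$ depends only on the states and modes at the sites in $i+\mathbb B_{Rt}$.
- **(P2)** If $z$ is supported in $Q$, then $Wz$ is supported in $Q+\mathbb B_{Rt}$ and depends only on the modes in $Q+\mathbb B_{R(t+1)}$.

Let $\delta_1,\dots,\delta_n$ be the unit vectors at the origin. By (P1) and shift invariance,

$$
g(t)\le n\,(2R(t+1)+1)^d\max_{1\le l\le n}\sup_\sigma|H_\sigma(t)\delta_l|_\infty. \tag{3}
$$

Similarly, every induced $\ell^p$-norm of $W$ is within a factor polynomial in $t$ of its largest entry. Hence exponential rates do not depend on $p$.

## 3. Simulation Functions and Error Rates

We use the simulation functions of [1], with the concrete input supplied by the interface.

**Definition 3.** Let $p\in[1,\infty)$ and $\beta\in(0,1)$. A family $V_s:\ell^p\to\mathbb R_+$ is a *simulation function of rate $\beta$* for $\Sigma$ if there are $\alpha,b>0$ and a class $\mathcal K$ function $\gamma$ such that

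$$
\alpha|C_sz|_p^b\le V_s(z),\qquad V_{s'}(A_sz+B_s\hat u)\le\beta^bV_s(z)+\gamma(|\hat u|_p) \tag{4}
$$

for all $s,s'$ and all $z,\hat u\in\ell^p$. The definition for $\Sigma_N$ is the same.

The next proposition is a converse Lyapunov argument of the usual kind, arranged so that one local function serves every network size.

**Proposition 4.**

(a) *If $\Sigma$, respectively $\Sigma_N$, has a simulation function of rate $\beta$, then $\rho\le\beta$, respectively $\rho_N\le\beta$.*

(b) *Let $\rho<\beta<1$. There are constants $M,\gamma_0>0$ and $\eta\in(0,1)$, and a seminorm $v$ on $\ell^\infty$ with $v(z)\le M\sup_j\eta^{|j|}|z_j|$, such that*

$$
V(z)=\sum_iv(w^iz)^p \tag{5}
$$

*is a simulation function of rate $\beta$ for $\Sigma$ and for every $\Sigma_N$, with $\alpha=1$, $b=p$ and $\gamma(t)=\gamma_0t^p$.*

*Proof.* (a) Taking $\hat u=0$ in (4) gives $\alpha|H_\sigma(t)z|_p^b\le\beta^{bt}V_{\sigma(0)}(z)$. A ring has finitely many configurations, so it suffices to apply this to a basis. For $\Sigma$, take $z=\delta_l$ and $t\ge1$. The vector $A_{\sigma(0)}\delta_l$ takes finitely many values, so $\sigma(0)$ can be replaced by one of finitely many configurations. The claim follows from (3).

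(b) Choose $\rho<\lambda_0<\lambda<\beta$ and $M_0$ with $g(t)\le M_0\lambda_0^t$. Define

$$
v(z)=\sup_{t,\sigma}\lambda^{-t}|(H_\sigma(t)z)_0|.
$$

By (P1), the asserted bound on $v$ holds with $\eta=(\lambda_0/\lambda)^{1/R}$ and $M=M_0\lambda/\lambda_0$. The definition and shift invariance give

$$
|(C_sz)_i|\le v(w^iz),\qquad v(w^iA_sz)\le\lambda v(w^iz).
$$

The first inequality yields the first part of (4). Moreover, $V(z)\le M^p|z|_p^p\sum_j\eta^{p|j|}$ on $\Sigma$ and on every ring. Minkowski's inequality therefore gives

$$
V(A_sz+B_s\hat u)^{1/p}\le\lambda V(z)^{1/p}+M_1|\hat u|_p,
$$

with $M_1>0$ independent of the size. Convexity of $t\mapsto t^p$, with weights $\lambda/\beta$ and $1-\lambda/\beta$, gives the second part of (4) with $\gamma_0=(1-\lambda/\beta)^{1-p}M_1^p$. ∎

Unlike the local simulation functions of [1], the function $v$ may depend on all subsystems, with exponentially decreasing weights.

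## 4. Estimation of the Infinite Network by One Ring

If all $C_s$ vanish, then $\rho=\rho_N=0$ and there is nothing to prove. We exclude this case.

### 4.1. A recurrence for the unswitched network

Let $X$ be the space of finitely supported states, and let

$$
U=\{z\in X:H_\sigma(t)z=0\text{ for all }t,\sigma\}
$$

be its unobservable subspace. It is invariant under shifts and under every $A_s$.

Fix any mode $o\in S$, and let $A$ denote $A_s$ for the constant configuration $s\equiv o$. We identify $z\in X$ with $\sum_iz_iw^{-i}\in\mathcal P^n$. Then $A$ is multiplication by a matrix $A(w)$ whose entries have degree at most $R$.

**Lemma 5.** *There are an integer $m\in\{1,\dots,n\}$, a nonzero $q\in\mathcal P$ with $\deg q\le n^2R$, and polynomials*

$$
\chi_L(\zeta;w)=\zeta^m+\sum_{k=1}^mf_{L,k}(w)\zeta^{m-k},\qquad L\in\mathbb N,
$$

*with $f_{L,k}\in\mathcal P$ and $\deg f_{L,k}\le nRL$, such that the following hold.*

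(a) *For every $z\in X$, we have $\chi_L(A^L;w)z\in U$.*

(b) *For $\omega\in\mathbb T^d$, the roots of $\chi_L(\cdot\,;\omega)$ are the $L$-th powers of those of $\chi_1(\cdot\,;\omega)$.*

(c) *Let $N>2nR$. If the coordinates of $\omega$ are $N$-th roots of unity and $q(\omega)\ne0$, then all roots of $\chi_1(\cdot\,;\omega)$ have modulus at most $\rho_N$.*

*Proof.* Each coordinate of $(H_\sigma(t')z)_0$ is a functional $\sum_j\varphi_jz_j$. We associate with it the row $\varphi(w)=\sum_j\varphi_jw^j$. Let $\mathcal Y_t$ be the set of rows obtained from all $\sigma$ and all $t'\le t$. Their degrees are at most $R(t+1)$. Let $E_t$ be their span over the fraction field of $\mathcal P$.

By shift invariance, the states in $X$ whose outputs vanish up to time $t$ under all signals form the space $U_t=X\cap E_t^\perp$. Clearing denominators shows that $U_t$ spans $E_t^\perp$, so $U_t$ and $E_t$ determine each other. Since

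$$
U_{t+1}=U_0\cap\bigcap_sA_s^{-1}U_t,
$$

the increasing sequence $(E_t)$ is constant from its first repetition on. As $E_0\ne0$, it equals $E:=E_{n-1}$ for all $t\ge n-1$. Moreover, $EA\subset E$, because $\mathcal Y_tA\subset\mathcal Y_{t+1}$.

Put $m=\dim E$. Let $O(w)$ be a matrix whose rows belong to $\mathcal Y_{n-1}$ and form a basis of $E$. Then $U=\{z\in X:Oz=0\}$. Let $q$ be a nonzero $m\times m$ minor of $O$, so that $\deg q\le n^2R$. We have

$$
OA=\bar AO
$$

for a matrix $\bar A$ with entries in $q^{-1}\mathcal P$. Define $\chi_L$ as the characteristic polynomial of $\bar A^L$.

Since $E$ is invariant, $\chi_L$ is a monic factor of $\det(\zeta I-A(w)^L)$. By Gauss's lemma, both $\chi_L$ and the complementary factor have coefficients in $\mathcal P$. Hence, at every $w\in(\mathbb C\setminus\{0\})^d$, the roots of $\chi_L$ are eigenvalues of $A(w)^L$, and

$$
|f_{L,k}(w)|\le\binom mk\|A(w)\|^{kL}.
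$$

Let one variable tend to $0$ or $\infty$ while the others stay on the unit circle. This shows that $\deg f_{L,k}\le kRL\le nRL$.

The Cayley–Hamilton theorem gives $O\chi_L(A^L;w)=\chi_L(\bar A^L;w)O=0$, which proves (a). Assertion (b) is clear where $q(\omega)\neq0$. It extends to all of $\mathbb T^d$ by continuity of the roots.

For (c), let $y\in\mathbb C^n$ and consider the $N$-periodic complex state $z_i=\omega^iy$. Each coordinate of

$$
\bar A(\omega)^tO(\omega)y=O(\omega)A(\omega)^ty
$$

is an output of this state at the origin, at some time $t+t'$ with $t'\le n-1$. The corresponding signal equals $o$ during the first $t$ steps. By (P1), only its values on $\mathbb B_{nR}$ matter afterwards, so it can be chosen $N$-periodic. Separating real and imaginary parts, we see that these vectors have exponential growth rate at most $\rho_N$. Since $O(\omega)$ is surjective, $r(\bar A(\omega))\le\rho_N$. ∎

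A classical sampling argument now bounds the coefficients on the whole torus. Recall that $\kappa=20dn^3R^2$.

**Lemma 6.** *If $N\ge\kappa$ and $L=\lfloor N/\kappa\rfloor$, then $\|f_{L,k}\|_\infty\le2\binom mk\rho_N^{kL}$ for $k=1,\dots,m$.*

*Proof.* Let $f=f_{L,k}$ attain its maximal modulus at the point with angles $\theta\in\mathbb R^d$. For each coordinate of $\theta$, take $2n^2R+1$ consecutive multiples of $2\pi/N$, centered at the nearest one. They define distinct roots of unity and lie within $3\pi n^2R/N$ of that coordinate.

Up to a monomial factor, $q$ is a nonzero polynomial of degree at most $2n^2R$ in each variable. It is therefore nonzero at some point $\omega$ of the product of these sets. Lemma 5(b) and (c) give $|f(\omega)|\le\binom mk\rho_N^{kL}$.

By Bernstein's inequality, each angular partial derivative of $f$ is bounded by $nRL\|f\|_\infty$. Thus

$$
\|f\|_\infty\le|f(\omega)|+d\,nRL\,\frac{3\pi n^2R}{N}\|f\|_\infty\le|f(\omega)|+\frac{3\pi}{20}\|f\|_\infty .
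$$

Since $3\pi/20<1/2$, the claim follows. ∎

### 4.2. Transfer of a seminorm from the ring

The ring provides a contracting seminorm, which applies to the infinite network as long as the state has small support. A spreading state must therefore be split into pieces. Multiplication by cutoff functions is of no use, because we have no bound for it in this seminorm. We split the state by two other operations: taking differences of switching signals, and applying the recurrence of Lemma 5.

**Proposition 7.** *Let $L\in\mathbb N$, $N\ge(2n+5)RL$ and $\lambda>\rho_N$. Then*

$$
\rho^L\le\lambda^L\Theta,\qquad\text{where}\quad\Theta=2(8n)^d+\max\{1,\Gamma\},\quad\Gamma=\sum_{k=1}^m\lambda^{-kL}\|f_{L,k}\|_1 .
$$

*Proof.* Put $D=RL$. Call a state an *atom* if it is supported in a cube of side $3D$, and *short* if it is supported in a cube of side $(2n+1)D$. Throughout, $W$ denotes an arbitrary product of $L$ operators $A_s$.

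*Step 1: the seminorm of the ring.* For $z\in X$, let $\Pi z=\sum_{j\in\mathbb Z^d}w^{Nj}z$ be its periodization, and define

$$
\nu(z)=\sup\bigl\{\lambda^{-t}|H_\sigma(t)\Pi z|_\infty:\ t\ge0,\ \sigma\text{ is }N\text{-periodic}\bigr\}.
$$

This is a shift-invariant seminorm, and it is finite because $\lambda>\rho_N$. If $s$ is $N$-periodic, then $A_s$ and $C_s$ commute with $\Pi$, and $\nu(A_sz)\le\lambda\nu(z)$. In particular, $\nu(Az)\le\lambda\nu(z)$.

Let $x$ be short, with supporting cube $Q$. Apply a product of at most $L$ factors to $x$. By (P2), the result is supported in $Q+\mathbb B_{2D}$ and depends only on the modes there. This cube has side $(2n+5)D\le N$. We may therefore replace the signal by an $N$-periodic one without changing the result, and $\Pi$ preserves the supremum norm of that result. Hence, for *every* signal,

$$
\nu(Wx)\le\lambda^L\nu(x),\qquad|H_\sigma(t)x|_\infty\le\lambda^t\nu(x)\quad(0\le t<L). \tag{6}
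$$

*Step 2: splitting by changes of the signal.* Partition $\mathbb Z^d$ into cubes $Q_1,Q_2,\dots$ of side $D$. Let $W_l$ be the product that uses the modes of $W$ on $Q_1\cup\dots\cup Q_l$ and the mode $o$ elsewhere. Then $W_0=A^L$.

For $x$ as in Step 1, property (P2) gives $W_lx=Wx$ for all large $l$. Thus

$$
Wx=A^Lx+\sum_{l\ge1}(W_l-W_{l-1})x. \tag{7}
$$

The signals of $W_l$ and $W_{l-1}$ differ only on $Q_l$. By (P1), the $l$-th summand is supported in $Q_l+\mathbb B_D$, so it is an atom. By (P2), it vanishes unless $Q_l$ meets $Q+\mathbb B_{2D}$. This happens for at most $(2n+6)^d\le(8n)^d$ indices. Applying (6) to $W_l$ and $W_{l-1}$, we obtain

$$
\sum_{l\ge1}\nu\bigl((W_l-W_{l-1})x\bigr)\le2(8n)^d\lambda^L\nu(x). \tag{8}
$$

*Step 3: a seminorm for the infinite network.* For $z\in X$, define

$$
\mathcal N(z)=\inf\sum_l\lambda^{j_lL}\nu(y^l).
$$

The infimum runs over all finite families of atoms $y^l$ and integers $0\le j_l<m$ such that

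$$
z-\sum_lA^{j_lL}y^l\in U. \tag{9}
$$

Every $z\in X$ is a finite sum of atoms. Hence $\mathcal N$ is a finite seminorm, and it vanishes on $U$.

Consider $x=A^{jL}y$, where $y$ is an atom and $0\le j<m$. Its support lies in a cube of side $(3+2j)D\le(2n+1)D$, so $x$ is short. Also, $\nu(x)\le\lambda^{jL}\nu(y)$.

If $j+1<m$, the definition of $\mathcal N$ gives $\mathcal N(A^Lx)\le\lambda^{(j+1)L}\nu(y)$. If $j+1=m$, Lemma 5(a) gives

$$
A^Lx+\sum_{k=1}^mA^{(m-k)L}f_{L,k}(w)y\in U .
$$

Each $f_{L,k}(w)y$ is a linear combination of shifts of $y$. These shifts are atoms with the same value of $\nu$. Therefore

$$
\mathcal N(A^Lx)\le\sum_{k=1}^m\lambda^{(m-k)L}\|f_{L,k}\|_1\nu(y)=\Gamma\lambda^{(j+1)L}\nu(y).
$$

In both cases, (7) and (8) yield $\mathcal N(Wx)\le\Theta\lambda^{(j+1)L}\nu(y)$. We apply this to each term of (9) and use $WU\subset U$. Taking the infimum gives

$$
\mathcal N(Wz)\le\Theta\lambda^L\mathcal N(z)\qquad(z\in X). \tag{10}
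$$

*Step 4: the outputs.* The operator $H_\sigma(t)$ vanishes on $U$. Applying (6) to each term of (9) therefore gives $|H_\sigma(t)z|_\infty\le\lambda^t\mathcal N(z)$ for $0\le t<L$. Together with (10), this yields

$$
|H_\sigma(kL+t)z|_\infty\le\lambda^{kL+t}\Theta^k\mathcal N(z)\qquad(k\ge0,\ 0\le t<L).
$$

Taking $z=\delta_1,\dots,\delta_n$ and using (3) completes the proof. ∎

The overshoot of the ring enters this argument only through the numbers $\mathcal N(\delta_l)$. It is paid once and does not affect the rate.

### 4.3. From finite to infinite networks

We can now prove the main result.

**Theorem 8.** *Let $\Sigma$ be a network as in Definition 1. Put $\kappa=20dn^3R^2$ and $L=\lfloor N/\kappa\rfloor$.*

(a) *For every $N\ge\kappa$,*

$$
\rho_N\le\rho\le(2^nN^d)^{1/L}\rho_N\le\rho_N\exp\Bigl(\frac{2\kappa(n+d\log N)}N\Bigr).
$$

(b) *There is $N_0$, depending on $\Sigma$, such that $\rho\le\bigl(3(8n)^d\bigr)^{1/L}\rho_N$ for all $N\ge N_0$. In particular, $\rho-\rho_N=O(1/N)$.*

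*Proof.* Since $N\ge\kappa L$, Proposition 7 applies, and $2nRL+1\le N$.

(a) Let $\lambda>\rho_N$. By (1) and Lemma 6, $\Gamma\le2^{n+1}N^{d/2}$. As $N\ge20n$, each of the numbers $2(8n)^d$ and $2^{n+1}N^{d/2}$ is at most $2^{n-1}N^d$. Hence $\Theta\le2^nN^d$, and we let $\lambda$ decrease to $\rho_N$. The last inequality follows from $L\ge N/(2\kappa)$.

(b) Let $\rho_*$ be the largest modulus of a root of $\chi_1(\cdot\,;\omega)$ over $\omega\in\mathbb T^d$. Every root of a polynomial $\zeta^m+\sum_kf_k\zeta^{m-k}$ has modulus at most $2\max_k|f_k|^{1/k}$. Lemmas 5(b) and 6 thus give

$$
\rho_*^L\le4n\rho_N^L .
$$

If $\rho_*\ge\rho$, this proves the claim.

Suppose that $\rho_*<\rho$. By (a), $\rho_N\to\rho$. Hence there is $\vartheta<1$ with $\rho_*\le\vartheta\rho_N$ for all large $N$. Lemma 5(b) gives $\|f_{L,k}\|_\infty\le\binom mk\rho_*^{kL}$. By (1), we get

$$
\Gamma\le2^nN^{d/2}\vartheta^L\le1
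$$

for all large $N$ and all $\lambda>\rho_N$. Then $\Theta\le3(8n)^d$, and we again let $\lambda$ decrease to $\rho_N$. ∎

In terms of abstractions, the theorem reads as follows.

**Corollary 9.** *For a network as in Definition 1, the following are equivalent.*

(a) *The infinite network has a simulation function.*

(b) *For some $\beta<1$, infinitely many rings have a simulation function of rate $\beta$.*

(c) *For one $N\ge\kappa$, the ring $\Sigma_N$ has a simulation function of rate $\beta<(2^nN^d)^{-1/\lfloor N/\kappa\rfloor}$.*

(d) *The infinite network and all rings have simulation functions of the form (5), with the same $v$, $\alpha$, $\beta$ and $\gamma$.*

*Proof.* Proposition 4 shows that (a), (d) and $\rho<1$ are equivalent. Clearly (d) implies (b). Since the threshold in (c) tends to $1$, (b) implies (c). Finally, (c) implies $\rho<1$ by Proposition 4(a) and Theorem 8(a). ∎

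In (b), the functions $V_s$ and $\gamma$ and the constants $\alpha$ and $b$ may depend on $N$ in any way. Thus a size-independent decay rate on rings forces a size-independent overshoot and input gain, at any slightly slower rate.

For the next consequence, we use the Berger–Wang theorem [10]. It states that the joint spectral radius of a bounded set of matrices equals $\sup r(W)^{1/t}$, where $t\ge1$ and $W$ runs over the products of $t$ members of the set.

**Corollary 10.**

(a) *For $1\le p\le\infty$, the joint spectral radius of $\{A_s:s\in S^{\mathbb Z^d}\}$ on $\ell^p$ equals*

$$
\sup\bigl\{r(A_{s^t}\cdots A_{s^1})^{1/t}:\ t,N\in\mathbb N,\ s^1,\dots,s^t\text{ are }N\text{-periodic}\bigr\}.
$$

(b) *There is an algorithm that, given a network with rational coefficients and a rational $\varepsilon>0$, computes $\rho$ with error at most $\varepsilon$.*

*Proof.* (a) Take $C_s=I$, so that $\rho$ and $\rho_N$ are joint spectral radii. The spectral radius of a product does not depend on $p$, and it is at least that of its restriction to a ring. By the Berger–Wang theorem, the supremum thus lies between $\sup_N\rho_N$ and $\rho$. These numbers agree by Theorem 8.

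(b) Since $\rho\le\max_s\|A_s\|$, Theorem 8(a) provides an explicit $N$ with $\rho-\rho_N\le\varepsilon/2$. Compute the unobservable subspace of the finite-dimensional system $\Sigma_N$ by linear algebra. On the quotient, the maximum of $|H_\sigma(t)z|_\infty$ over $N$-periodic $\sigma$ and $t<nN^d$ is a norm. Hence $\rho_N$ is the joint spectral radius of the induced finite set of rational matrices. Norms of products give convergent upper bounds for it, and the Berger–Wang theorem gives convergent lower bounds. Stop when they differ by less than $\varepsilon/2$. ∎

## 5. Networks with Dwell Time

A signal has *dwell time* $\tau\in\mathbb N$ if, at each site, any two switching instants are at least $\tau$ steps apart. Different sites need not be synchronized. Let $\rho^\tau$ and $\rho_N^\tau$ be the rates of Definition 2 for these signals. Put

$$
h=4\tau,\qquad K=\{(j,u)\in\mathbb Z^d\times\mathbb Z:\ 0\le u<h,\ |j|\le R(h-u)\}.
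$$

**Theorem 11.** *Theorem 8 holds for $\rho^\tau$ and $\rho_N^\tau$, with $n$ and $R$ replaced by $n'=n|S|^{|K|}$ and $R'=R(h+1)$.*

*Proof.* We first parametrize the constrained signals by unconstrained ones. Given a sequence in $S^{\mathbb Z}$, call a time *settled* if it lies in a constant run of length at least $\tau$. Keep the values at settled times. Fill each maximal interval of unsettled times with $o$ if its length is at least $\tau$, and with the value just before it otherwise.

The resulting sequence has dwell time $\tau$, and a sequence that already has dwell time $\tau$ is unchanged. The new value at any time depends only on the old values within $2\tau$ steps. After a time shift, we obtain a map $\Phi$ such that

$$
\sigma_i(k)=\Phi(\xi_i(k),\dots,\xi_i(k+h))
$$

ranges over exactly the signals with dwell time $\tau$ as $\xi$ ranges over all signals. The same holds among $N$-periodic signals.

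Next we remove the dependence on future values by enlarging the state. Write

$$
\xi\langle i,k\rangle=(\xi_{i+j}(k+u))_{(j,u)\in K}\in S^K .
$$

By the choice of $K$, the window $\xi\langle i,k+1\rangle$ and the current values $\xi_{i+j}(k)$, $|j|\le R'$, determine both $\sigma(k)[i]$ and the windows $\xi\langle i+j,k\rangle$, $|j|\le R$.

Let the new state $\psi_i$ and output $\epsilon_i$ be tables indexed by $S^K$, with the entries of $\psi_i$ in $\mathbb R^n$. For every possible value of $\xi\langle i,k+1\rangle$, set

$$
\begin{aligned}
\psi_i(k+1)\bigl[\xi\langle i,k+1\rangle\bigr]&=\sum_{j\in\mathbb B_R}a_j(\sigma(k)[i])\,\psi_{i+j}(k)\bigl[\xi\langle i+j,k\rangle\bigr],\\
\epsilon_i(k)\bigl[\xi\langle i,k+1\rangle\bigr]&=\sum_{j\in\mathbb B_R}c_j(\sigma(k)[i])\,\psi_{i+j}(k)\bigl[\xi\langle i+j,k\rangle\bigr].
\end{aligned}
$$

This defines a network $\Sigma'$ as in Definition 1, with local dimension $n'$, range $R'$ and arbitrary switching signal $\xi$. Along any of its trajectories, $z_i(k)=\psi_i(k)[\xi\langle i,k\rangle]$ solves (2) with signal $\sigma$ and $\hat u=0$. The output is $e_i(k)=\epsilon_i(k)[\xi\langle i,k+1\rangle]$.

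Every initial state $z(0)$ arises from constant tables of the same norm. Hence $g(t)$ for $\Sigma'$ is at least $g(t)$ for $\Sigma$ under dwell time $\tau$.

Conversely, the table $\epsilon_i(t)$ depends only on $\psi(0)$ and $\xi(0),\dots,\xi(t)$. Any of its entries can therefore be made equal to $e_i(t)$ by choosing the later values of $\xi$. Since $|z(0)|_\infty\le|\psi(0)|_\infty$ for every such choice, the two functions $g$ coincide.

If $N>2Rh$, the later values can be chosen $N$-periodic, so the two functions $g_N$ also coincide. It remains to apply Theorem 8 to $\Sigma'$. ∎

## 6. Examples

In this section, $C_s=I$.

### 6.1. The order of the error

Let $d=R=1$ and $n=2$, with a single mode and $z_i=(x_i,y_i)$. Consider the leapfrog recursion

$$
x_i(k+1)=a\bigl(x_{i+1}(k)-x_{i-1}(k)\bigr)+y_i(k),\qquad y_i(k+1)=x_i(k).
$$

At spatial frequency $\theta$, its eigenvalues are $\mathrm ia\sin\theta\pm\sqrt{1-a^2\sin^2\theta}$.

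Take $N\ge6$ with $N\equiv2\pmod4$, and let $a=1/\cos(\pi/N)$. All frequencies of the ring satisfy $|a\sin\theta|\le1$, so $\rho_N=1$. The frequency $\pi/2$ gives

$$
\rho\ge a+\sqrt{a^2-1}\ge1+\pi/N .
$$

Thus the error in Theorem 8(a) cannot be improved to $o(1/N)$ uniformly over networks.

Two simpler examples show why rings and a common rate are needed. For $z_i(k+1)=2z_{i-1}(k)$, every truncation with zero boundary input is nilpotent, although $\rho=2$. For the scalar network with symbol $1-\frac14(\cos\theta-\cos\theta_0)^2$, where $\theta_0/\pi$ is irrational, we have $\rho_N<1$ for every $N$, although $\rho=1$.

### 6.2. Frozen modes

Theorem 11 has no analogue for infinite dwell time. We show this by adapting Kari's use of tilings for cellular automata, and we rely on two published results.

First, by [17] (see also [18]), there is a finite set $\mathcal T_0$ of tiles, each carrying an arrow to one of its four neighbors, with a validity rule determined by $3\times3$ blocks, such that:

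- some configuration is valid at every site;
- in every configuration, an infinite path that follows the arrows and visits only valid sites covers arbitrarily large squares.

Second, by [19], it is undecidable whether a finite set of Wang tiles tiles the plane, and some sets tile the plane but admit no periodic tiling.

**Proposition 12.** *Let $d=2$ and $n=R=1$. There is a network with coefficients in $\{0,2\}$ for which $A_s$ is nilpotent for every $N$ and every $N$-periodic $s$, while $r(A_s)=2$ for some $s$. For networks with coefficients in $\{0,2\}$, no algorithm distinguishes $\sup_sr(A_s)=0$ from $\sup_sr(A_s)=2$.*

*Proof.* Given a set $\mathcal T$ of Wang tiles, let $S=\mathcal T_0\times\mathcal T$. Call a site *good* if both layers are valid there. At a good site $i$ whose arrow points to $i'$, put $(A_sz)_i=2z_{i'}$. At all other sites, put $(A_sz)_i=0$. Then $\|A_s^t\|=2^t$ if some path along the arrows begins with $t$ good sites, and $A_s^t=0$ otherwise.

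If $\mathcal T$ tiles the plane, some configuration is good everywhere and has $r(A_s)=2$. Conversely, suppose that the lengths of good paths are unbounded over all configurations. By compactness, some configuration contains an infinite good path. This path covers arbitrarily large squares, so $\mathcal T$ tiles the plane. Hence $\sup_sr(A_s)$ equals $2$ if $\mathcal T$ tiles the plane and $0$ otherwise. This proves the second assertion.

Now let $\mathcal T$ tile the plane but admit no periodic tiling, and let $s$ be $N$-periodic. A path of $N^2+1$ good sites repeats a site modulo $N$ and therefore stays good forever. It then covers an $N\times N$ square, so the $\mathcal T$-layer of $s$ is a periodic tiling. This is impossible, and hence $A_s^{N^2+1}=0$. ∎

## 7. Conclusions

For identical linear subsystems with finite-range coupling, a fixed linear interface and independent switching, a ring of side $N$ determines the error rate of the infinite network up to a relative error $O(\log N/N)$. The constant does not depend on the system matrices. This gives an exact ring criterion for scale-free simulation functions and makes the rate computable. The comparison holds under every finite dwell time, whereas rings can miss the instability of a planar network with frozen modes entirely.

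We have not determined whether the logarithm in Theorem 8(a) is necessary, nor whether the order $1/N$ in Theorem 8(b) is attained by a fixed network. The constant $\kappa$ is not optimized, and the algorithm of Corollary 10 is not efficient. The joint design of the interface is also left open.
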